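# On Learning Networks from the Final Outcomes of Noisy Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn a social network from threshold dynamics usually see two consecutive rounds of opinions. We study a learner whose examples consist of independently drawn initial opinions and just one further bit: the result of an anonymous monotone poll held an unknown number of rounds later. Agents follow unknown, possibly different threshold rules, and deviate from them at random at constant rates. Firstly, we consider bounded-degree networks whose neighbourhoods have limited overlap and in which, for some $D=O(\log n)$, influence can pass between any two agents in exactly $D$ rounds. If the poll retains a dependence $\gamma$ on the initial opinions, we recover the exact unordered list of update rules in time polynomial in $n$ and $1/\gamma$, whatever the delay. Conversely, $\Omega(1/\gamma)$ examples are necessary. We also give conditions under which each rule can be assigned to its owner. Secondly, we consider majority dynamics from uniform opinions on a random $d$-regular graph, at any fixed positive noise rate below one and for fixed, sufficiently large even $d$. With high probability, the winners of the polls reveal every edge in polynomial time, even after exponentially many rounds.

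**Keywords:** Social Networks, Graph Inference, Opinion Diffusion, Threshold Dynamics, Noise

## 1 Introduction

Opinions change much more often than they are measured. A population is surveyed when an issue first arises, people talk for an unknown length of time, and what is eventually recorded may be only the result of a vote. By then, most agents may have adopted the same view.

From a computational perspective, this delay removes the main tool of network inference. When consecutive rounds are visible, each agent's update depends only on its own influencers, so the network can be learned one agent at a time. Chistikov, Estrada, Paterson and Turrini [1] work in this setting. They give efficient learners for threshold dynamics of bounded degree and prove hardness for majority dynamics in general. They leave open the treatment of probabilistic opinion changes, unknown protocols and heterogeneous agents.

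We allow all three, and we also hide every round of diffusion. The recorded bit is then the output of an arbitrarily deep noisy circuit. Nevertheless, in a broad class of networks, a poll that remembers anything about the initial opinions reveals every update rule.

### 1.1 Our Contribution.

Let $\gamma$ measure how much the poll depends on the initial opinions, which are independent. Theorem 1 recovers the unordered list of update rules, with their influencer sets and thresholds, in time $\mathrm{poly}(n,1/\gamma)$. This bound assumes bounded degree, constant noise, logarithmic reach and limited overlap between neighbourhoods (Definition 1). For anonymous polls it holds at every delay. Since $\Omega(1/\gamma)$ examples are necessary (Proposition 1), loss of memory is the only obstacle to recovering the list efficiently in these networks.

The algorithm also names the owner of every rule other than a plain majority. For directed majority networks, Theorem 2 finds the owners under further assumptions, including expansion, asymmetry and a known noise rate. For undirected majority networks with homogeneous noise, the list is all that anonymous polls can reveal (Proposition 2).

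We then prove that memory can last a very long time. On random regular graphs of large constant degree, noisy majority dynamics from a uniform start picks a side within $O(\log n)$ rounds and keeps it for exponentially many (Theorem 3). For even degree, the entire graph can therefore be learned in polynomial time from the winners of votes held up to $e^{\Omega(n)}$ rounds later (Theorem 4). This horizon is optimal up to the constant in the exponent.

### 1.2 Related Literature.

Networks with threshold dynamics have been learned from single updates, either passively [1, 3] or with interventions [2]. Algorithms that learn graphical models from Glauber dynamics also observe individual updates [4, 5].

The closest work without timing information concerns cascades. Narasimhan, Parkes and Singer [6] bound the sample complexity of predicting the final active set from the seeds, and Amin, Heidari and Kearns [7] infer network structure from such pairs. In both, activation is irreversible and the whole final set is visible. Our agents keep changing their minds, and only one bit is visible.

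Monotonicity alone does not make the problem easy, since monotone circuits are cryptographically hard to learn under the uniform distribution [8]. Conditional statistics have been used to identify read-once majority formulas [9] and the two-hop neighbourhoods of ferromagnetic restricted Boltzmann machines [10]. Our tests are of this kind, and the difficulty is to bound their signal independently of the depth. For this we combine the test paths of Angluin et al. [11] with local modification of pivotal configurations, in the style of Aizenman and Grimmett [12]. The learner of [11] injects values along a path, whereas here the unobserved noise does so. We also use the disjoint-majorities idea of Upfal and Wigderson [13]. Recovering a graph from an unordered list of neighbourhoods is studied in [14].

Expanders are known to amplify an existing bias under majority dynamics [15], and rapid ordering from a biased start is known for Ising dynamics on random regular graphs [16]. See [17] for noiseless majority dynamics on sparse random graphs. The new step in Theorem 3 is the escape from an unbiased start at constant degree.

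### 1.3 Paper Structure

Section 2 defines the model. Section 3 presents the learner, and Section 4 treats random regular networks. Section 5 discusses limitations. The central arguments appear in the main text, and the remaining proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Social Networks.

Let $N=[n]$, with $n\ge2$. A *labelling* is a vector $x\in\{\pm1\}^N$, and $\bar x$ is its average entry. Agent $i$ has an influencer set $G_i\subseteq N\setminus\{i\}$ and an integer $0\le\kappa_i<|G_i|/2$. Its *rule* is
$$f_i(x)=\begin{cases}-x_i&\text{if at most }\kappa_i\text{ influencers agree with }i,\\ x_i&\text{otherwise.}\end{cases}$$
This is the all-but-$\kappa$ protocol of [1], with a personal threshold. The $\tau$-margin protocol, for $\tau<|G_i|$, is the case $\kappa_i=\lceil(|G_i|-\tau)/2\rceil-1$. Every rule is monotone. Write $\Phi=(f_1,\dots,f_n)$.

The *voting set* $V_i$ consists of the coordinates on which $f_i$ depends. It equals $G_i$ if $|G_i|=2\kappa_i+1$, and $G_i\cup\{i\}$ otherwise. If $|G_i|\le2\kappa_i+2$, then $f_i$ is the majority over the odd set $V_i$, and $i$ is a *majority agent*. Otherwise $i$ is *inert*. For example, $\tau$-margin agents with $\tau\ge2$ are inert.

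Put $h_i=\kappa_i+2$ if $i\in V_i$, and $h_i=\kappa_i+1$ otherwise. For a majority agent, $h_i=(|V_i|+1)/2$. We write $j\to i$ when $j\in V_i$.

**Definition 1.** A network

- has *degree at most* $\Delta\ge2$ if every $V_i$ has at most $\Delta$ members and every agent belongs to at most $\Delta$ voting sets;
- has *reach* $D$ if there is a walk of length exactly $D$ from every agent to every agent;
- is *separated* if $|V_i\cap V_k|\le h_i-2$ for all $i\ne k$.

If $i\in V_i$ for all $i$, the diameter is a valid reach. For majority agents, separation says that two agents share somewhat less than half of their voting sets.

### 2.2 Noisy Dynamics.

Each *site* $(i,t)$, consisting of an agent and a round, carries an independent symbol $\omega_{i,t}$. The symbol lies in $\{+1,-1\}$ if $t=0$, and in $\{+1,-1,*\}$ if $t\ge1$. Opinions evolve by
$$X_t(i)=\begin{cases}f_i(X_{t-1})&\text{if }\omega_{i,t}=*,\\ \omega_{i,t}&\text{otherwise.}\end{cases}$$
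The dynamics has *noise floor* $q\in(0,1/3]$ if every possible value of every symbol has probability at least $q$. The probabilities may differ between sites.

The noise is *homogeneous with parameter* $\rho\in(0,1)$ if $X_0$ is uniform and every later symbol equals $*$ with probability $\rho$ and is a fair coin otherwise. We may then take $q=\min\{\rho,(1-\rho)/2\}$.

### 2.3 The Delayed Inference Problem

A *poll* at delay $T\ge1$ is a bit $Y\in\{\pm1\}$ with $\mathbb E[Y\mid\omega]=H(X_T)$, where $H:\{\pm1\}^N\to[-1,1]$ is monotone. It is *anonymous* if $H$ is invariant under permutations of the agents. Two anonymous examples are:

- the *winner*, $H(x)=\operatorname{sign}(\bar x)$, with ties settled by a fair coin;
- the opinion of a *random agent*, $H(x)=\bar x$.

The learner receives independent copies of $(X_0,Y)$. It is not told $T$ or $H$, nor, unless stated otherwise, the noise probabilities. Its first goal is the *rule list*, the unordered collection of functions $f_1,\dots,f_n$. Knowing also the owner of each rule determines the network.

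**Definition 2.** The *memory* of the poll is $\mathbb E\big|\mathbb E[Y\mid X_0]-\mathbb EY\big|$.

### 2.4 Decisive Coalitions.

Let $\ell_S$ be the labelling that is $-1$ on $S$ and $+1$ elsewhere. A coalition $S$ is *decisive* if $f_i(\ell_S)=-1$ for some $i$. A pair $(j,M)$ with $j\notin M$ is *pivotal* if $\Phi(\ell_M)\ne\Phi(\ell_{M\cup\{j\}})$.

**Example 1.** For a majority agent with five voters, the minimal coalitions that make its rule negative are the ten triples of voters. For an agent $i$ with seven influencers and $\kappa_i=1$, they consist either of $i$ and two influencers, or of six influencers.

**Lemma 1.** *In a separated network, the pivotal pairs $(j,M)$ with $|M|<\Delta$ determine the rule list and the owner of every inert rule. These can be computed in time $n^{O(\Delta)}$.*

## 3 Theoretical Results for Threshold Dynamics

By Lemma 1, the learner only needs to recognise pivotal pairs. The cost of doing so depends on the delay only through the memory.

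**Theorem 1.** *Consider a separated network with degree at most $\Delta$, reach $D$ and noise floor $q$. Suppose that the poll has memory at least $\gamma>0$, and that either it is anonymous or $T>D$. Given $\Delta,D,q,\gamma$ and $\delta$, Algorithm 1 uses*
$$m=(n/\gamma)^2\,q^{-O(\Delta^2(\Delta+D))}\log(n/\delta)$$
*examples and $n^{O(\Delta^2)}m$ time. With probability at least $1-\delta$, it returns the rule list and the owner of every inert rule.*

For constant $\Delta,q$ and $D=O(\log n)$, these bounds are polynomial in $n$ and $1/\gamma$. If all agents are inert, the output is the entire directed network.

### 3.1 Moving Influence Through Time

For $0\le t\le T$, let $g_t(x)=\mathbb E[Y\mid X_t=x]$. This function is monotone, because trajectories driven by the same symbols preserve their order. Let $\partial_kg(x)$ be the value of $g$ with $x_k$ set to $+1$, minus its value with $x_k$ set to $-1$. The *influence* of a site is
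$$I(k,t)=\mathbb E\,\partial_kg_t(X_t)\ge0.$$

A poll that remembers the start must be sensitive to some site in each early round.

**Lemma 2.** *Suppose the degree is at most $\Delta$ and the noise floor is $q$. Let $0\le t\le T$.*

1. $\mathbb E|g_t(X_t)-\mathbb EY|\le\sum_{s\le t}\sum_{i}I(i,s)$.
2. *If the memory is at least $\gamma$, then $\max_kI(k,t)\ge q^{2\Delta t}\gamma/n$.*
3. *If the poll is anonymous, then $I(k,T)\ge q\,I(k',T)$ for all $k,k'$.*

We know neither which site is influential nor in which circumstances. The next lemma makes this irrelevant. The noise occasionally builds a wire from the agent we wish to test to the influential site, while restoring every opinion that the wire would have disturbed.

To *clamp* a site is to condition its symbol to be a specified opinion.

**Lemma 3.** *Suppose the degree is at most $\Delta$ and the noise floor is $q$. Let $0\le s<t\le T$, and let $j=i_s\to i_{s+1}\to\dots\to i_t=k$ be a walk. Let $\Lambda$ clamp at most $L$ sites, all in rounds at most $s$ and all different from $(j,s)$. Suppose that some assignment to $V_{i_{s+1}}\setminus\{j\}$, consistent with the clamps in round $s$, makes $f_{i_{s+1}}$ copy the opinion of $j$. Then*
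$$\mathbb E[Y\mid\Lambda,\omega_{j,s}=+1]-\mathbb E[Y\mid\Lambda,\omega_{j,s}=-1]\ \ge\ q^{(\Delta+1)(L+\Delta(t-s)+1)}\,I(k,t).$$

*Proof.* We consider only rounds $0,\dots,t$. Call $(i,r+1)$ a child of $(v,r)$ if $v\in V_i$. Let $U$ consist of the clamped sites, the site $(k,t)$, and all sites $(v,r)$ with $s\le r<t$ and $v\in V_{i_{r+1}}$. Let $R$ consist of $U$ and its children. These sets are deterministic, and
$$|R|\le(\Delta+1)(L+\Delta(t-s)+1).$$

For an array $\omega$ of symbols, obtain $\omega^\pm$ by imposing the clamps and setting $\omega_{j,s}=\pm1$. Define
$$\Psi(\omega)=g_t(X_t(\omega^+))-g_t(X_t(\omega^-)).$$
Monotonicity gives $\Psi\ge0$. By independence, the left side of the claim is $\mathbb E\Psi$.

Given any $\omega$, form $\tilde\omega$ by making the following changes, all inside $R$.

1. At each site $(i_r,r)$ with $s<r\le t$, put $*$.
2. For $s\le r<t$, put opinions at the sites $(v,r)$ with $v\in V_{i_{r+1}}\setminus\{i_r\}$ so that $f_{i_{r+1}}$ copies $i_r$. Such opinions exist because the rule is monotone and depends on $i_r$. In round $s$, use the assignment in the hypothesis.
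3. At each site of $R\setminus U$, put the opinion that this site holds in the trajectory $X(\omega)$.

In both trajectories $X(\tilde\omega^\pm)$, every site outside $U$ holds the same opinion as in $X(\omega)$. For sites of $R\setminus U$, this is the third change. A site outside $R$ has its original symbol and no parent in $U$, so the claim follows by induction on the round.

The first two changes carry the opinion of $(j,s)$ along the walk to $(k,t)$, which is the only site of $U$ in round $t$. Hence
$$\Psi(\tilde\omega)=\partial_kg_t(X_t(\omega)).$$

Now condition on the symbols outside $R$. Every assignment to $R$ has probability at least $q^{|R|}$, and $\Psi\ge0$. Therefore
$$\mathbb E[\Psi\mid\omega_{R^c}]\ \ge\ q^{|R|}\max_{\omega_R}\Psi\ \ge\ q^{|R|}\max_{\omega_R}\partial_kg_t(X_t)\ \ge\ q^{|R|}\,\mathbb E[\partial_kg_t(X_t)\mid\omega_{R^c}].$$
Taking expectations completes the proof. ∎

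### 3.2 The Learner

The learner can clamp sites in round $0$ by selecting examples. For disjoint $\{j\},M,B$, let $\Lambda_{M,B}$ be the event that $X_0$ is $-1$ on $M$ and $+1$ on $B$. Set
$$\theta(j,M,B)=\mathbb E[Y\mid\Lambda_{M,B},X_0(j)=+1]-\mathbb E[Y\mid\Lambda_{M,B},X_0(j)=-1].$$

> **Algorithm 1.** Put $\alpha=(\gamma/n)\,q^{6\Delta^2(\Delta+D)}$.
>
> 1. Estimate every $\theta(j,M,B)$ with $|M|<\Delta$ and $|B|\le\Delta^2$ to within $\alpha/4$.
> 2. Declare $(j,M)$ pivotal if its estimates exceed $\alpha/2$ for all $B$.
> 3. Decode the declared pairs using Lemma 1.

*Proof of Theorem 1.* Suppose $(j,M)$ is not pivotal. Take
$$B=\Big(\bigcup_{i:\,j\in V_i}V_i\Big)\setminus(M\cup\{j\}),\tag{1}$$
which has at most $\Delta^2$ members. On the event $\Lambda_{M,B}$, every rule that reads $j$ has all its other inputs fixed as in $\ell_M$. So $\Phi(X_0)$ does not depend on $X_0(j)$. The initial opinions are independent, and hence $\theta(j,M,B)=0$.

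Suppose instead that $f_i(\ell_M)\ne f_i(\ell_{M\cup\{j\}})$ for some $i$. For every $B$, the restriction of $\ell_M$ to $V_i\setminus\{j\}$ is consistent with $\Lambda_{M,B}$ and makes $f_i$ copy $j$. We extend $j\to i$ to a walk of length $t\le D+1$.

- If $T>D$, take $t=D+1$ and end the walk at an agent $k$ maximising $I(k,t)$.
- Otherwise the poll is anonymous. Take $t=T$ and extend the walk arbitrarily, ending at some $k$.

In both cases, Lemma 2 gives $I(k,t)\ge q^{2\Delta(D+1)+1}\gamma/n$. Lemma 3, with $s=0$ and $L=\Delta^2+\Delta-1$, yields
$$\theta(j,M,B)\ge q^{\Delta(\Delta+1)(\Delta+D+2)+2\Delta(D+1)+1}\,\gamma/n\ge\alpha.$$
Thus Step 2 is correct whenever Step 1 succeeds.

Step 1 estimates $n^{O(\Delta^2)}$ conditional means of a bit, each on an event of probability at least $q^{\Delta^2+\Delta}$. By the Chernoff, Hoeffding and union bounds, $O\big(q^{-\Delta^2-\Delta}\alpha^{-2}\Delta^2\log(n/\delta)\big)$ examples suffice. ∎

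**Remark 1.** Regular majority networks can have much larger overlaps. Suppose that all agents are majority agents with $|V_i|=\Delta$. Then separation can be replaced in Theorem 1 by the condition $|V_i\setminus V_k|>2\log_2(4\Delta)$ for $i\ne k$. Only the decoding step changes (Appendix A).

The dependence on the memory cannot be avoided for any network in our class.

**Proposition 1.** *Consider a separated network of degree at most $\Delta\le n-2$, with uniform initial opinions and a poll of memory $\gamma$. A learner that finds the rule list with probability at least $2/3$, under every renaming of the agents, needs at least $1/(3\gamma)$ examples.*

### 3.3 Finding the Owners of Majority Rules

A majority rule treats all its voters alike, so it does not display its owner. In undirected networks, anonymous polls contain no information beyond the list.

**Proposition 2.** *Let two undirected majority networks have the same rule list and the same homogeneous noise. Then they give the same law of $(X_0,X_T)$ for every even $T$, and the same law of $(X_0,Y)$ for every anonymous poll at every delay.*

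In a directed network we can learn more by probing the second round. Call a majority network *locally expanding* if
$$\Big|\bigcup_{i\in Q}V_i\Big|\ge\sum_{i\in Q}h_i\qquad\text{whenever }|Q|\le2\Delta^4.$$
Call it *rigid* if the identity is the only permutation of the agents that preserves the family of voting sets.

**Theorem 2.** *In the setting of Theorem 1, suppose that all agents are majority agents and the network is locally expanding and rigid. Suppose also that the noise is homogeneous with known $\rho$, and that $T\ge D+2$. Then the entire directed network can be recovered with probability at least $1-\delta$ from*
$$m=(n/\gamma)^2\,q^{-O(\Delta^6+\Delta^2D)}\log(n/\delta)$$
*examples. For fixed $\Delta$, the running time is polynomial in $n$ and $m$.*

*Proof (Outline).* Once the voting sets are known, the learner can select examples so as to prescribe the values of several rules in round $1$. Inverting the noise then simulates clamps in that round. Algorithm 1, run one round later, gives a second copy of the family of voting sets, with each agent named by its rule. The unique isomorphism between the two copies identifies the owners. The full proof is in Appendix A.

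## 4 Long Memory Under Majority Dynamics

Theorem 1 is useful at long delays only if some memory survives. We now show that it does on random regular networks.

Consider a majority network with *voting matrix* $A$, where $A_{ij}=1$ if $j\in V_i$ and $A_{ij}=0$ otherwise. Suppose that all row and column sums equal an odd number $\Delta$, and that:

- **(E1)** $\|Av\|_2\le3\sqrt\Delta\,\|v\|_2$ whenever the entries of $v$ sum to zero;
- **(E2)** $\sum_{i\in S,\,j\in S'}A_{ij}\le5(|S|+|S'|)$ whenever $|S|,|S'|\le n^{2/3}$.

Write $Z_t=\Phi(X_{t-1})$ for the intended opinions in round $t$, and put $t_0=\lfloor\frac23\log_2n\rfloor$.

While the population is evenly divided, the noise keeps producing agents who are one vote away from switching. If this continued for $t_0$ rounds, many agents would each depend critically on about $n^{2/3}$ initial opinions. However, a monotone function has at most $\sqrt n$ pivotal inputs on average. So the population must choose a side.

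**Theorem 3.** *For every $\rho\in(0,1)$ there is $\Delta_0$ such that the following holds for every fixed odd $\Delta\ge\Delta_0$. Let $A$ satisfy (E1) and (E2), and let the noise be homogeneous with parameter $\rho$. With probability $1-O(n^{-1/6})$, there is a sign $\xi$ such that*
$$\xi\bar Z_t\ge1/2\quad\text{and}\quad\xi\bar X_t\ge\rho/4\qquad\text{for all }t_0\le t\le e^{n/\Delta}.$$

*Proof.* By (E1), every labelling $x$ satisfies
$$\#\{i:|(Ax)_i-\Delta\bar x|\ge6\sqrt\Delta\}\le n/4.\tag{2}$$
Put $K=12/\rho$ and take $\Delta\ge4K^2$. Call round $t$ *ordered* if $|\bar Z_t|\ge K/\sqrt\Delta$.

*Step 1: order persists.* Suppose $\xi\bar Z_t\ge K/\sqrt\Delta$. Given the past, the entries of $X_t$ are independent with means $\rho Z_t(i)$. By Hoeffding's inequality, except with probability $e^{-18n/\Delta}$,
$$\xi\bar X_t\ge\rho\,\xi\bar Z_t/2\ge6/\sqrt\Delta.$$
Then (2) gives $\xi\bar Z_{t+1}\ge1/2$, so the next round is ordered with the same sign. By a union bound over rounds, it remains to show that some round before $t_0$ is ordered with probability $1-O(n^{-1/6})$.

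*Step 2: disorder produces critical agents.* Let $R_0=\{j:X_0(j)=-1\}$. For $t\ge1$, define
$$C_t=\{i:(AX_{t-1})_i=-1,\ |V_i\cap R_{t-1}|\ge15\},\qquad R_t=\{i\in C_t:\omega_{i,t}=*\}.$$
The set $C_t$ is determined before round $t$. We have $Z_t=-1$ on $C_t$ and $X_t=-1$ on $R_t$.

We use the local limit theorem for independent Bernoulli variables (see [21]). If their sum $W$ has mean $\mu$ and variance $\sigma^2$, then
$$\sigma\,\mathbb P(W=k)=\varphi\big((k-\mu)/\sigma\big)+O(1/\sigma)$$
uniformly over integers $k$, where $\varphi$ is the standard normal density. Hence there is $b=b(\rho)\in(0,1]$ with the following property for all large odd $\Delta$. If $\Delta-15$ independent signs each have mean $\pm\rho$, and their sum has mean at most $(K+7)\sqrt\Delta$ in absolute value, then the sum equals $14$ with probability at least $b/\sqrt\Delta$.

Put $a=\rho^{15}b/4$, and increase $\Delta_0$ so that $a\sqrt\Delta\ge144$. Call $C_t$ *large* if $|C_t|\ge an/\sqrt\Delta$.

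Condition on the rounds before $t$, and suppose that $C_t$ is large and round $t$ is not ordered. By (2), at most $n/4$ agents have $|(AZ_t)_i|>(K+6)\sqrt\Delta$. Let $p=|C_t|/n$, so that $p\Delta\ge144$. Applying (E1) to the centred indicator of $C_t$, the number of agents with $|V_i\cap C_t|<15$ is at most
$$\frac{9\Delta pn}{(p\Delta/2)^2}\le\frac n4.$$

Take any of the remaining agents $i$, of whom there are at least $n/2$, and fix $15$ members of $V_i\cap C_t$. With probability $\rho^{15}$, all of them enter $R_t$ and so contribute $-15$ to $(AX_t)_i$. Independently, the other voters contribute $14$ with probability at least $b/\sqrt\Delta$. If both happen, then $i\in C_{t+1}$. So the conditional expectation of $|C_{t+1}|$ is at least $2an/\sqrt\Delta$.

One symbol in round $t$ changes $|C_{t+1}|$ by at most $\Delta$. By the bounded differences inequality, $C_{t+1}$ is large except with probability $e^{-2a^2n/\Delta^3}$. The same bound holds for $C_1$, since
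$$\mathbb P(i\in C_1)=\mathbb P\big((AX_0)_i=-1\big)\ge\frac1{2\sqrt\Delta}\ge\frac{2a}{\sqrt\Delta}.$$
Thus, except with probability $t_0e^{-2a^2n/\Delta^3}$, either a round before $t_0$ is ordered or $C_{t_0}$ is large.

*Step 3: $C_{t_0}$ is unlikely to be large.* Let $S\subseteq C_r$ with $2|S|\le n^{2/3}$, and put $S'=\bigcup_{i\in S}(V_i\cap R_{r-1})$. The submatrix of $A$ on $S\times S'$ contains at least $15|S|$ ones. If $|S'|<2|S|$, this contradicts (E2). Hence $|S'|\ge2|S|$.

Start from any $i\in C_{t_0}$ and apply this repeatedly, keeping exactly twice as many agents at each step. We obtain $2^{t_0}\ge n^{2/3}/2$ agents $i_0$, each beginning a walk
$$i_0\to i_1\to\dots\to i_{t_0}=i\qquad\text{with }i_r\in R_r\text{ for }r<t_0.$$
Raise one such $X_0(i_0)$ to $+1$, keeping all other symbols. No opinion decreases. Each successive agent on the walk had vote total $-1$ and gains a vote, so it switches. In particular, $Z_{t_0}(i)$ changes.

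For fixed symbols in the positive rounds, $Z_{t_0}(i)$ is a monotone Boolean function $F$ of the uniform labelling $X_0$. Its expected number of pivotal inputs is
$$\sum_j\mathbb E[F(X_0)X_0(j)]\le\mathbb E\Big|\sum_jX_0(j)\Big|\le\sqrt n.$$
Summing over $i$ gives $\tfrac12n^{2/3}\,\mathbb E|C_{t_0}|\le n^{3/2}$. By Markov's inequality, $C_{t_0}$ is large with probability $O(n^{-1/6})$. ∎

The eventual winner is therefore settled by the symbols of the first $O(\log n)$ rounds. One of these sites must be influential, and Lemma 3 moves its influence to round $0$ at polynomial cost.

**Theorem 4.** *For every $\rho\in(0,1)$ there is $d_0$ such that, for every fixed $d\ge d_0$, there is an algorithm with polynomial time and sample complexity and the following guarantee.*

*Let $G$ be a uniformly random undirected $d$-regular graph on $n$ agents, with majority dynamics and homogeneous noise of parameter $\rho$. Let the poll be the winner or the opinion of a random agent. With probability $1-o(1)$ over $G$, for every delay $1\le T\le e^{n/(d+1)}$, the algorithm returns the rule list with probability at least $1-1/n$, without knowing $T$. If $d$ is even, it returns $G$ itself.*

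*Proof.* The voting matrix is the adjacency matrix when $d$ is odd, and the adjacency matrix plus the identity when $d$ is even. So $\Delta\in\{d,d+1\}$. By Lemma 4 in Appendix A, with probability $1-o(1)$ the network satisfies (E1) and (E2), is separated and has reach $O(\log n)$. For even $d$, that lemma also recovers $G$ from the list. By Theorem 1, it suffices to show that the memory is at least $n^{-O(1)}$, uniformly in $T$.

By symmetry between the opinions, $\mathbb EY=0$. Put $t=\min\{T,t_0\}$. We claim that, for large $n$,
$$\mathbb E|g_t(X_t)|\ge q/n.\tag{3}$$

If $T\le t_0$, then $g_t=H$. Given all other symbols, the symbol $\omega_{1,T}$ avoids a tied vote with probability at least $q$. In that case $|H(X_T)|\ge1/n$.

If $T>t_0$, Theorem 3 gives $|\bar Z_{t_0+1}|\ge1/2$ with probability $1-o(1)$. This event is determined by $X_{t_0}$. On it, Step 1 of the preceding proof gives
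$$|g_{t_0}(X_{t_0})|\ge\rho/4-2Te^{-18n/\Delta}=\rho/4-o(1).$$
This proves (3).

By Lemma 2(1), some site $(k,s)$ with $s\le t_0$ has $I(k,s)\ge q/(n^2(t_0+1))$. If $s>0$, apply Lemma 3, without clamps, to any walk of length $s$ ending at $k$. Since $s=O(\log n)$, in either case some agent $j$ has $I(j,0)\ge n^{-O(1)}$. Finally, the memory is
$$\mathbb E|g_0(X_0)|\ge\mathbb E[g_0(X_0)X_0(j)]=I(j,0)/2.\qquad∎$$

**Remark 2.** The horizon cannot exceed $e^{O(n)}$. In each round, all agents ignore their rules with probability $(1-\rho)^n$, which erases the past. For $T\ge n(1-\rho)^{-n}$, the memory is therefore at most $2e^{-n}$, and Proposition 1 demands exponentially many examples.

## 5 Discussion

In separated networks of bounded degree and logarithmic reach, with constant noise, a delayed anonymous poll reveals the update rules at a cost polynomial in the inverse of its memory. On random regular networks of large even degree, the winners alone reveal the graph for an exponentially long time. Withholding all individual opinions after the initial survey therefore does not hide the network from an observer who sees enough issues.

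Our bounds are polynomial, but their exponents are large and depend on the degree and the noise. We assume independent initial opinions, so the results are not distribution-free. Noise is essential to Lemma 3, and we do not know whether Theorem 4 holds for deterministic majority dynamics. It also remains open how far separation can be weakened in irregular networks, and whether similar results hold for unbounded degree.

## Appendix A Full Proofs

*Proof of Lemma 1.* We have $\Phi(\ell_\emptyset)=\ell_\emptyset$. Add the members of a coalition $S$ one at a time. By monotonicity, $S$ is decisive exactly when one of these additions is pivotal. So we can list all minimal decisive coalitions, since these have size at most $\Delta$.

The minimal coalitions that make a particular $f_i$ negative are as follows.

- For a majority agent, they are the $h_i$-subsets of $V_i$.
- For an inert agent, there are two types. *Small* coalitions consist of $i$ and $\kappa_i+1$ influencers. *Large* coalitions consist of $|G_i|-\kappa_i\ge\kappa_i+3$ influencers.

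All of them lie in $V_i$ and have size at least $h_i$. By separation, none contains a coalition belonging to another agent. Together they are therefore exactly the minimal decisive coalitions.

Join two coalitions if they have equal size and differ by exchanging one member. Joined coalitions belong to the same agent, because a coalition of $i$ shares at most $h_i-2$ members with any other voting set. So each majority agent contributes one connected component, and each inert agent contributes one component of each type.

Suppose a component consists of $h$-sets whose union has $u$ members.

- If $u=2h-1$, it comes from a majority rule, and its union is the voting set.
- If $u>2h-1$, it consists of the small coalitions of an inert agent $i$. Their intersection is $\{i\}$, their union is $V_i$, and $\kappa_i=h-2$.
- If $u<2h-1$, it consists of large coalitions and can be discarded.

This recovers all the claimed information in time $n^{O(\Delta)}$. ∎

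*Proof of Lemma 2.* (1) Regard $g_t(X_t)$ as a function $F(\omega)$, and let $\omega'$ be an independent copy of $\omega$. By Jensen's inequality, $\mathbb E|F-\mathbb EF|\le\mathbb E|F(\omega)-F(\omega')|$. Pass from $\omega$ to $\omega'$ one site at a time. By monotonicity, changing the symbol at $(i,s)$ alters $F$ by at most the difference between its values at $\omega_{i,s}=+1$ and at $\omega_{i,s}=-1$. That difference has expectation $I(i,s)$.

(2) Part (1) gives $\max_jI(j,0)\ge\gamma/n$. Now fix $j$ and $s<T$, and let $O=\{i:j\in V_i\}$. Changing $X_s(j)$ alters $X_{s+1}$ only on $O$. Changing those coordinates one at a time gives
$$I(j,s)\le\sum_{i\in O}\mathbb E\max_{z\in\{\pm1\}^O}\partial_ig_{s+1}\big(z,X_{s+1}|_{N\setminus O}\big).$$
Given $X_s$ and the symbols of round $s+1$ outside $O$, each pattern $z$ occurs with probability at least $q^\Delta$. The derivatives are nonnegative, so
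$$I(j,s)\le\Delta q^{-\Delta}\max_iI(i,s+1)\le q^{-2\Delta}\max_iI(i,s+1).$$
The claim follows by induction.

(3) Let $k\ne k'$, and condition on all symbols except $\omega_{k,T}$ and $\omega_{k',T}$. By anonymity, there is a function $\psi\ge0$ on $\{\pm1\}$ such that $\partial_kH(X_T)=\psi(X_T(k'))$ and $\partial_{k'}H(X_T)=\psi(X_T(k))$. The first has conditional mean at least $q\max\psi$, and the second is at most $\max\psi$. ∎

*Proof of Remark 1.* Steps 1 and 2 of Algorithm 1 do not use separation. Write $\Delta=2r+1$. The decisive $(r+1)$-sets are exactly those contained in a voting set. We claim that the voting sets are exactly the $\Delta$-sets all of whose $(r+1)$-subsets are decisive.

Let $F$ be a $\Delta$-set that is not a voting set. A random $(r+1)$-subset of $F$ lies inside a given $V_i$ with probability less than $2^{-|F\setminus V_i|}\le1/2$. At most $\Delta^2/(r+1)<2\Delta$ voting sets contain $r+1$ members of $F$. By the triangle inequality, at most one of them has $|F\setminus V_i|\le\log_2(4\Delta)$. So the random subset is decisive with probability less than $1/2+2\Delta/(4\Delta)=1$. ∎

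*Proof of Proposition 1.* Separation gives $|V_1|\ge h_1\ge2$, and $|V_1|\le n-2$. Thus there are more than $n$ sets of size $|V_1|$, and some permutation of the agents changes the rule list. Apply this permutation to the network, the noise and the poll.

The two instances have the same memory and the same $\mathbb EY$. In each, the law of $(X_0,Y)$ is at total variation distance $\gamma/2$ from the product of its marginals, and this product is the same in both. So samples of size $m$ are at distance at most $m\gamma$. Success on both instances requires $m\gamma\ge1/3$. ∎

*Proof of Proposition 2.* The voting matrices satisfy $A'=PA$ for a permutation matrix $P$. Both are symmetric, so also $A'=AP^{-1}$. Since the noise is homogeneous, a round of $A'$ has the same law as a round of $A$ followed by $P$. It also has the same law as $P^{-1}$ followed by a round of $A$.

Use these two descriptions alternately. The permutations cancel in pairs. For odd $T$, one final permutation remains, and an anonymous poll ignores it. ∎

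*Proof of Theorem 2.* Theorem 1 provides the family $\mathcal V=\{V_1,\dots,V_n\}$, whose members are distinct by separation. We must find the bijection $o:i\mapsto V_i$. Until then, the learner refers to an agent $i$ in round $1$ by its *alias* $V_i$.

Let $Q$ be a set of at most $\Delta^2+\Delta$ agents, specified by their aliases. Let $Q'\supseteq Q$ consist of the agents whose voting sets meet $\bigcup_{i\in Q}V_i$. Then $|Q'|\le2\Delta^4$. By local expansion and Hall's theorem, there are pairwise disjoint sets $W_i\subseteq V_i$ with $|W_i|=h_i$ for $i\in Q'$. The learner can find them from $\mathcal V$.

For $\sigma\in\{\pm1\}^Q$, let $\Lambda_\sigma$ clamp the initial opinions on $W_i$ to $\sigma_i$ for $i\in Q$, and to $+1$ for $i\in Q'\setminus Q$. Under these clamps:

- $f_i(X_0)=\sigma_i$ for $i\in Q$;
- $f_i(X_0)=+1$ for $i\in Q'\setminus Q$;
- no other rule reads an opinion that varies with $\sigma$.

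Thus $X_1$ outside $Q$ is independent of $X_1$ on $Q$, and its law does not depend on $\sigma$. Let $\mathbf 1$ be the all-plus choice of $\sigma$, and define
$$\Gamma(z)=\mathbb E[Y\mid\Lambda_{\mathbf 1},\ \omega_{i,1}=z_i\text{ for }i\in Q].$$
We obtain the first identity below, and the second follows by inverting one coordinate at a time:
$$\mathbb E[Y\mid\Lambda_\sigma]=\sum_z\Gamma(z)\prod_{i\in Q}\frac{1+\rho\sigma_iz_i}{2},\qquad
\Gamma(z)=\sum_\sigma\mathbb E[Y\mid\Lambda_\sigma]\prod_{i\in Q}\frac{1+\sigma_iz_i/\rho}{2}.$$
Each $\Lambda_\sigma$ is an observable event of probability at least $2^{-2\Delta^5}$. The inversion multiplies estimation errors by at most $\rho^{-|Q|}$. So the learner can estimate $\Gamma$.

Take $Q=\{j\}\cup M\cup B$. Let $\theta'(j,M,B)$ be $\partial_j\Gamma$ evaluated at $-1$ on $M$ and $+1$ on $B$. If $(j,M)$ is not pivotal, the choice (1) makes $\Phi(X_1)$ independent of $X_1(j)$, so $\theta'=0$. If $(j,M)$ is pivotal, argue as in Theorem 1, using Lemma 3 with $s=1$, $t=D+2$ and $L=O(\Delta^5)$. For every $B$, this gives
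$$\theta'(j,M,B)\ge(\gamma/n)\,q^{O(\Delta^6+\Delta^2D)}.$$
The stated number of examples therefore determines all pivotal pairs, written in aliases.

Lemma 1 now returns the family $\{o(V_k):k\in N\}$ of subsets of $\mathcal V$. The map $o$ is an isomorphism from the set system $(N,\mathcal V)$ to this one, and rigidity makes it the only one. The two incidence graphs, with their sides distinguished, have degree at most $\Delta$. An isomorphism between graphs of bounded degree can be found in polynomial time [18]. This gives $o$, and $G_i=V_i\setminus\{i\}$. ∎

**Lemma 4.** *Fix $d\ge36$. With probability $1-o(1)$, the majority network on a random $d$-regular graph $G$ satisfies (E1) and (E2), has reach $\lceil\log_2n\rceil+1$, and is separated. If $d$ is even, $G$ can then be computed from the rule list in polynomial time.*

*Proof.* By Friedman's theorem [19], with probability $1-o(1)$ every adjacency eigenvalue other than the largest has absolute value at most $2\sqrt{d-1}+1$. Adding the identity shifts eigenvalues by one, so (E1) holds for both parities of $d$. Consequently, every entry of $(A/\Delta)^D$ is at least $1/n-(3/\sqrt\Delta)^D\ge1/n-2^{-D}$. This proves the claim about reach.

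In the configuration model, the probability that some $k$-set spans at least $2k$ edges is, for $k\le2n^{2/3}$ and large $n$, at most
$$\binom nk\binom{dk}{2k}\Big(\frac{dk}{dn-4k}\Big)^{2k}\le\Big(\frac{C_dk}{n}\Big)^k,$$
where $C_d$ depends only on $d$. The sum over these $k$ is $o(1)$. The model produces a simple graph with probability bounded away from zero [20], so the same conclusion holds for $G$. Apply it to $S\cup S'$. Each edge contributes at most twice to the sum in (E2), and the diagonal contributes at most $|S|$. This proves (E2).

With probability $1-o(1)$, no subgraph on at most six vertices has more edges than vertices [20]. Then any two agents have at most two common neighbours, and adjacent agents have at most one. Hence $|V_i\cap V_k|\le3$, and the network is separated.

Finally, let $d$ be even, so that $V_i$ is the closed neighbourhood of $i$. The owner $i$ lies with each other member $j$ in two voting sets, namely $V_i$ and $V_j$. We claim that no other member of $V_i$ has this property.

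If distinct neighbours $j,k$ of $i$ lie together in a voting set other than $V_i$, then a cycle of length three or four passes through the edges $ij$ and $ik$. If this happened for two choices of $k$, we would have two distinct such cycles through $ij$. Their union would have at most six vertices and more edges than vertices. So the owner of a voting set is its unique member that shares two voting sets with each of the others. ∎

## References

[1] D. Chistikov, L. Estrada, M. Paterson, P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

[2] D. Chistikov, L. Estrada, M. Paterson, P. Turrini. Learning a social network by influencing opinions. AAMAS, 2024.

[3] Z. Qiu et al. Learning the topology and behavior of discrete dynamical systems. AAAI, 2024.

[4] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory*, 2018.

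[5] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. STOC, 2024.

[6] H. Narasimhan, D. Parkes, Y. Singer. Learnability of influence in networks. NeurIPS, 2015.

[7] K. Amin, H. Heidari, M. Kearns. Learning from contagion (without timestamps). ICML, 2014.

[8] D. Dachman-Soled, H. Lee, T. Malkin, R. Servedio, A. Wan, H. Wee. Optimal cryptographic hardness of learning monotone functions. *Theory of Computing*, 2009.

[9] S. Goldman, M. Kearns, R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 1993.

[10] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC, 2019.

[11] D. Angluin, J. Aspnes, J. Chen, Y. Wu. Learning a circuit by injecting values. *Journal of Computer and System Sciences*, 2009.

[12] M. Aizenman, G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *Journal of Statistical Physics*, 1991.

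[13] E. Upfal, A. Wigderson. How to share memory in a distributed system. *Journal of the ACM*, 1987.

[14] M. Aigner, E. Triesch. Reconstructing a graph from its neighborhood lists. *Combinatorics, Probability and Computing*, 1993.

[15] E. Mossel, J. Neeman, O. Tamuz. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems*, 2014.

[16] R. Gheissari, A. Sly, Y. Sohn. Rapid phase ordering for Ising and Potts dynamics on random regular graphs. Preprint, 2025.

[17] G. Goel, A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.

[18] E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 1982.

[19] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

[20] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

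[21] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 1997.
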